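# How Many Subjects Does Gaussian Dynamic Mediation Analysis Need without Stationarity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Luo et al. (2023) for individual mediation effects requires either a diverging number of subjects or time-invariant coefficients. We ask whether both requirements can be removed at once. We study their linear model with $d$ mediators, Gaussian errors and Bernoulli$(1/2)$ treatments. The number $n$ of subjects is fixed and the horizon $T$ grows. All coefficients and variances may change at every time point, subject to uniform stability and nondegeneracy bounds.

When the causal order is known, we prove that the time-averaged effect of the $j$th mediator can be estimated uniformly consistently if and only if $n\ge d+j+2$. With one subject fewer, two mixtures of such processes have exactly the same data distribution and long-run effects of opposite signs. If the mediator errors have equal variances, $d+3$ subjects suffice with a known order, and $2d+2$ suffice with unknown, changing graphs. At least $d+2$ are then necessary if the noise level may be arbitrarily small. Finally, with a known order and fixed $d$, the number of subjects needed for the rate $T^{-1/2}$ is of order $1/(1-\rho)$, where $\rho$ is the geometric decay factor of the carryover effects.

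## 1. Introduction

Mediation analysis asks how much of a treatment effect passes through an intermediate variable. In mobile health studies, several interacting mediators are recorded repeatedly, and their effects carry over in time. Building on the single-stage analysis of Chakrabortty, Nandy and Li (2018), Luo et al. (2023) define the effect of one such mediator by holding it fixed at all time points. They estimate it in two settings. In the finite-horizon setting, the coefficients may vary over time, but the number of subjects must diverge. In the infinite-horizon setting, the number of subjects may be fixed, but the process must be stationary.

In this article, we study the remaining case, in which a few subjects are followed for a long time while the mechanism keeps changing.

Two lines of research are closest to this problem. The first concerns randomized time series, where randomization lets one estimate averaged *total* effects from a single nonstationary trajectory (Bojinov and Shephard, 2019). That argument does not apply to mediators, which are not randomized. The second concerns panel regressions with correlated random coefficients, whose units correspond to our time points. Chamberlain (1992) estimates the mean coefficient when each unit has more observations than regressors, and Graham and Powell (2012) treat the case of equality. These papers leave the law of the regressors unrestricted. Our regressors are generated by the model, so a lower bound must respect their Gaussian law. Our target also involves products of coefficients from arbitrarily many time points.

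We obtain three results for the Gaussian model, under the stability and nondegeneracy conditions of Section 3.2.

First, with a known causal order and possibly unequal variances, exactly $d+j+2$ subjects are needed for consistency. This is one fewer than the number of regressors in the backdoor regression of Luo et al. when it adjusts for all earlier mediators. Consistency is thus possible even when that regression is singular at every time point.

Second, equal mediator variances reduce the requirement to at most $d+3$. They also allow consistent estimation from $2d+2$ subjects without learning any of the changing graphs. Our lower bound in these cases is $d+2$, and it uses time points with very small noise.

Third, with a known order, the root-$T$ rate of the stationary theory has a separate threshold, of order $1/(1-\rho)$. We are not aware of earlier thresholds of either kind for dynamic mediation.

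Section 2 gives the model, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Model and Definition

### 2.1 Markov mediation process

Let $p=d+1$, and let $X_t=(M_t^\top,R_t)^\top\in\mathbb R^p$ collect the mediators and the outcome. Solving the structural equations of Luo et al. for $X_t$ gives

$$
X_t=c_t+b_tA_t+\Phi_tX_{t-1}+L_t\epsilon_t,\qquad 
L_t=\begin{pmatrix}I-W_t^\top&0\\-\kappa_t^\top&1\end{pmatrix}^{-1},\qquad X_0=0. \tag{1}
$$

Here $W_t$ is the weight matrix of a directed acyclic graph (DAG) on the mediators, and $\kappa_t$ holds their direct effects on $R_t$. The treatments are $A_t\sim\text{Bernoulli}(1/2)$, the errors are $\epsilon_{ti}\sim\mathcal N(0,\sigma_{ti}^2)$, and all are independent. Write

$$
Q_t=\operatorname{Cov}(L_t\epsilon_t),\qquad \Sigma_t=\operatorname{Cov}(X_t\mid A_1,\dots,A_t).
$$

We observe $n$ independent copies of $(A_t,X_t)_{t\le T}$. The parameters are deterministic, unknown and shared by the subjects. We consider three models.

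- **Model O.** The causal order is known to be $1,\dots,d$, so each $W_t$ is strictly upper triangular. The variances may differ.
- **Model OE.** This is Model O with $\sigma_{t1}=\dots=\sigma_{td}$ at each $t$.
- **Model E.** Again $\sigma_{t1}=\dots=\sigma_{td}$, but the DAGs are arbitrary and unknown.

Luo et al. impose equal variances in order to identify the DAG.

### 2.2 Individual mediation effect

Fix $j\le d$, and let $e_i$ be the $i$th coordinate vector. Put

$$
\ell_t=L_te_j,\qquad P_t=I-\ell_te_j^\top,\qquad \widetilde\Phi_t=P_t\Phi_t .
$$

Fixing $M_{tj}$ amounts to adjusting $\epsilon_{tj}$, which moves $X_t$ along $\ell_t$. Since $\ell_{tj}=1$, the responses to a sustained unit treatment, without and with the $j$th mediator held fixed, satisfy

$$
x_t=b_t+\Phi_tx_{t-1},\qquad \widetilde x_t=P_tb_t+\widetilde\Phi_t\widetilde x_{t-1},\qquad x_0=\widetilde x_0=0. \tag{2}
$$

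**Definition 1 (Time-averaged individual mediation effect).** Let $\Delta_t=e_p^\top(x_t-\widetilde x_t)$ and $\bar\eta_T=T^{-1}\sum_{t\le T}\Delta_t$.

In the notation of Luo et al., $\bar\eta_T=\eta_j^{(T)}/T$. Its limit, when it exists, is their $\eta_j^{(\infty)}$.

**Definition 2 (Required number of subjects).** For a class of parameter sequences, let

$$
\mathcal R(n,T)=\inf_{\widehat\eta}\ \sup\ \mathbb E|\widehat\eta-\bar\eta_T|,
$$

with the supremum taken over the class. Let $n^*$ be the smallest $n$ such that $\mathcal R(n,T)\to0$ as $T\to\infty$.

The risk is nonincreasing in $n$, because subjects can be discarded.

## 3. Evaluation of the Required Number of Subjects

### 3.1 An illustrative example

Counting regressors does not determine $n^*$. Suppose each time point supplies one observation of $R=\beta_1Z_1+\beta_2Z_2+\epsilon$, with a new $\beta$ each time. If $Z$ is known to be standard normal, then $ZR$ is unbiased for $\beta$. One observation is enough to recover the average coefficient.

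Now let the Gaussian law of $Z$ also be unknown and changing. The vector $g=(-Z_1Z_2,\ Z_1^2)^\top$ satisfies $Z^\top g=0$, and its second entry has positive mean. Moving $\beta$ along $g$ would change the average coefficient without changing the data. This move is not allowed, because $\beta$ cannot depend on $Z$. However, $g$ is a polynomial in the sufficient statistics of $Z$. We show that its effect can be reproduced exactly by randomizing $\beta$ jointly with the law of $Z$.

In the other direction, the randomized treatment need not cost a degree of freedom. At some time points, the vector of treatments lies almost in the span of the lagged regressors. After a long run in which all subjects receive the same treatment, rotation invariance makes the probability of this event essentially known. We can therefore use these time points alone and reweight them.

### 3.2 Regularity conditions

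Fix $K\ge3$ and $\rho\in(0,1)$.

**Assumption 1 (Stability).** For all $s\le t$,

$$
|Q_t^{-1/2}b_t|\le K,\qquad \|\Phi_t\cdots\Phi_s\|\le K\rho^{t-s},\qquad \|\widetilde\Phi_t\cdots\widetilde\Phi_s\|\le K\rho^{t-s}.
$$

**Assumption 2 (Nondegenerate errors).** For all $t$, $K^{-1}I\preceq Q_t\preceq KI$.

**Assumption 3 (Nondegenerate states).** For all $t$, $0\prec Q_t\preceq KI$, the condition number of $Q_t$ is at most $K^2$, and $\Sigma_t\succeq K^{-1}I$.

We make two remarks. First, Assumption 2 implies Assumption 3, which also permits the overall noise level to be small. The intercepts are unrestricted, and no smoothness in $t$ is assumed.

Second, stability under the intervention is a separate condition, even for a stationary process. Take $d=1$ and

$$
M_t=\zeta R_{t-1}+\epsilon_{t1},\qquad R_t=A_t-M_t+\zeta R_{t-1}+\epsilon_{t2}.
$$

The observed process is 1-dependent, yet $\Delta_t=-(\zeta+\dots+\zeta^{t-1})$ diverges for $\zeta\ge1$. Thus Theorem 2 of Luo et al. also needs a condition of this kind.

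### 3.3 Consistent estimation

**Theorem 1 (Exact threshold for a known order).** *In Model O under Assumptions 1 and 2,*

$$
n^*=d+j+2 .
$$

*Moreover, if $n\le d+j+1$, there are $\gamma>0$ and two priors on admissible infinite parameter sequences under which the entire data stream has the same law. Almost surely, $\eta_j^{(\infty)}=\gamma$ under one prior and $\eta_j^{(\infty)}=-\gamma$ under the other.*

Below the threshold, pointwise consistency also fails. An estimator consistent at every admissible sequence would, by dominated convergence, tend in probability to both $\gamma$ and $-\gamma$ under the common law.

**Theorem 2 (Equal mediator variances).** *Under Assumptions 1 and 3,*

$$
d+2\le n^*\le d+3\ \text{ in Model OE},\qquad d+2\le n^*\le 2d+2\ \text{ in Model E}.
$$

*The upper bounds therefore also hold under Assumptions 1 and 2.*

No minimum edge strength is needed. The lower bound uses a noise level that tends to zero with $T$ at every third time point, and we do not claim it under Assumption 2.

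### 3.4 Root-$T$ estimation

**Theorem 3 (Threshold for the root-$T$ rate).** *Consider Model O or Model OE under Assumptions 1 and 2, with $n$ fixed.*

*(i) There is a constant $C=C(d,K)$ such that $\mathcal R(n,T)=O(T^{-1/2})$ whenever $n\ge C/(1-\rho)$.*

*(ii) If $n\le 1/\{400(1-\rho)\}$, there is $\alpha>0$ such that $\mathcal R(n,T)\ge T^{-1/2+\alpha}$ for all large $T$.*

Part (i) uses a least squares version of the recursion (2). Part (ii) uses only processes that are 1-dependent, with $W_t=0$ and unit error variances. The difficulty comes from persistence under the intervention.

## 4. Conclusion and Discussion

Under our conditions, a fixed number of subjects can replace stationarity. With a known order, the number needed for consistency depends only on $d$ and $j$. For four mediators, as in the application of Luo et al., it ranges from 7 to 10. The number needed for the root-$T$ rate grows with the duration of the carryover effects.

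Our estimators at the consistency threshold reweight rare events, so they establish what is possible but are not practical procedures. The exact value of $n^*$ under equal variances remains open for $d\ge2$. Under Assumption 2, we do not know whether it must grow with $d$.

## Appendix

### A.1 Preliminaries

Let $m=n-1$. Let $H\in\mathbb R^{n\times m}$ have orthonormal columns orthogonal to the vector of ones. Stack the subjects as rows and multiply by $H^\top$. This turns the treatments into $a_t\in\mathbb R^m$ and the states into $Y_t\in\mathbb R^{m\times p}$, with

$$
Y_t=a_tb_t^\top+Y_{t-1}\Phi_t^\top+E_t. \tag{3}
$$

The rows of $E_t$ are independent $\mathcal N(0,Q_t)$ vectors. Let $\mathcal F_t$ be the history through time $t$, and let $Y^+$ denote the pseudoinverse of $Y$.

Let $[\,\cdot\,]_\tau$ denote entrywise clipping to $[-\tau,\tau]$. If $\xi$ is symmetric about zero and $|x|\le x_0$, then

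$$
\big|\mathbb E[x+\xi]_\tau-x\big|\le x_0\,\mathbb P(|\xi|>\tau-x_0). \tag{4}
$$

Indeed, $[\xi]_\tau$ has mean zero. The difference $[x+\xi]_\tau-[\xi]_\tau$ lies between $0$ and $x$, and equals $x$ when $|\xi|\le\tau-x_0$.

Our lower bounds use the method of two fuzzy hypotheses (Tsybakov, 2009). Suppose that two priors give data laws $\mathbb P_\pm$, and that under them $\bar\eta_T$ has means $\mu_\pm$ and standard deviations at most $s$. Then

$$
\mathcal R(n,T)\ge\tfrac12|\mu_+-\mu_-|\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}-s. \tag{5}
$$

To see this, replace $\bar\eta_T$ by its prior mean, at a cost of at most $s$. Then integrate $|\widehat\eta-\mu_+|+|\widehat\eta-\mu_-|\ge|\mu_+-\mu_-|$ against $\min(d\mathbb P_+,d\mathbb P_-)$.

### A.2 Proof of the upper bounds in Theorems 1 and 2

We work under Assumptions 1 and 3. Set $q=j$ in Model O, $q=1$ in Model OE, and $q=d$ in Model E. Take $n=d+q+2$, so that $m=p+q$. All bounds below are uniform over the class and over time.

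**Step 1: estimating $\ell_t$ from $q$ residuals.**

**Lemma 1.** *Let $N\in\mathbb R^{q\times p}$ have independent $\mathcal N(0,Q)$ rows. For every $\delta>0$, there is a bounded function $\psi$ with $|\mathbb E\psi(N)-\ell|\le\delta$ for all $Q$ allowed by the model.*

*Proof.* Each $\sigma_i^2$ is a conditional variance, so it lies between the extreme eigenvalues of $Q$. Hence $L$, $L^{-1}$ and the ratios $\sigma_i/\sigma_k$ are bounded.

In the ordered models, let $L_0$ be the leading $j\times j$ block of $L$. Then $\det L_0=1$ and $L_0^{-1}e_j=e_j$. A row $z$ of $N$ decomposes as

$$
z=Fz_{1:j}+z',\qquad F=L_{\cdot,1:j}L_0^{-1},\qquad Fe_j=\ell,
$$

where $z'$ is centered Gaussian and independent of $z_{1:j}$.

*Model O.* Let $N_0$ be the square matrix of the first $j$ columns of $N$, and let $N'$ have rows $z'$. Then

$$
e_j^\top N_0^{-1}N=\ell^\top+e_j^\top N_0^{-1}N'.
$$

The last term is symmetric. It is uniformly tight, because $\sigma_je_j^\top N_0^{-1}$ is a row of the inverse of a standard Gaussian matrix. Clip the left side and apply (4).

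*Model OE.* The case $j=1$ was just treated, so let $j\ge2$. Write the single row as $z$, and put $v=z_{1:j}/z_j=(u^\top,1)^\top$. By equal variances, $z_{1:j}\sim\mathcal N(0,\sigma^2L_0L_0^\top)$. A change of variables shows that $u$ has density $C_j|L_0^{-1}v|^{-j}$, where $C_j$ depends only on $j$. It also shows that, given $u$, the variable $z_j^2|L_0^{-1}v|^2/\sigma^2$ is $\chi^2_j$.

These densities are equicontinuous at $u=0$, where they all equal $C_j$. Given a small $u$, the vector $z/z_j$ is symmetric about $Fv=\ell+O(|u|)$ and uniformly tight. By (4), we may take

$$
\psi(z)=\frac{1\{|u|_\infty\le h\}}{C_j(2h)^{j-1}}\,[z/z_j]_\tau
$$

with $h$ small and $\tau$ large.

*Model E.* Split $N=(N_M,N_R)$, where $N_M$ is $d\times d$. We have $\ell=(\ell_M^\top,\kappa^\top\ell_M)^\top$, with $\ell_M=(I-W^\top)^{-1}e_j$. Up to scale, the mediator covariance is

$$
\Omega=(I-W^\top)^{-1}(I-W)^{-1},\qquad \det\Omega=1 .
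$$

The acyclic $W$ for which $\Omega$ has condition number at most $K^2$ form a compact set. Peters and Bühlmann (2014) prove that $W\mapsto\Omega$ is injective on acyclic matrices. Hence $\ell_M$ is a continuous function of $\Omega$ on the compact image $\mathcal C$.

We claim that the functions $\Omega\mapsto\mathbb E\psi_0(N_M)$, with $\psi_0$ bounded and scale invariant, are dense among the continuous functions on $\mathcal C$. Suppose that a signed measure $\nu$ annihilates them. The direction $U=N_M/\|N_M\|_F$ has density $\{\operatorname{tr}(\Omega^{-1}U^\top U)\}^{-d^2/2}$ relative to the uniform law. Since $U$ is square, continuity and homogeneity give

$$
\int\{\operatorname{tr}(\Omega^{-1}S)\}^{-d^2/2}\,d\nu(\Omega)=0\qquad\text{for all }S\succ0 .
$$

Differentiate repeatedly at $S=I$. All moments of $\Omega^{-1}/\operatorname{tr}\Omega^{-1}$ vanish under $(\operatorname{tr}\Omega^{-1})^{-d^2/2}\nu$. This normalized matrix determines $\Omega$, because $\det\Omega=1$. Thus $\nu=0$, and the Hahn–Banach theorem proves the claim.

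Choose a bounded $\psi_M(N_M)$ whose mean is uniformly close to $\ell_M$. Given $N_M$, the vector $N_M^{-1}N_R$ is symmetric about $\kappa$, and its unconditional laws are uniformly tight. By (4), the last coordinate of $\psi$ may be taken as $[N_M^{-1}N_R]_\tau^\top\psi_M$ with $\tau$ large. ∎

Given the treatments, $Y_t$ is Gaussian with bounded mean, and its row covariance $\Sigma_t$ is bounded above and below. Hence it has rank $p$ almost surely, and $\|Y_t^+\|$ is uniformly tight.

For $t\ge2$, choose $O_t\in\mathbb R^{m\times q}$ measurably from $Y_{t-1}$, with orthonormal columns orthogonal to those of $Y_{t-1}$. Define

$$
N_t=O_t^\top Y_t=O_t^\top a_tb_t^\top+O_t^\top E_t,\qquad \widehat P_t=I-\psi(N_t)e_j^\top .
$$

**Step 2: estimating $\widetilde\Phi_t$.** Since $\mathbb P(a_t=0)=2^{-m}$, put

$$
G_t=2^m\,1\{a_t=0,\ \|Y_{t-1}^+\|\le1/h\}\ \widehat P_t\,[Y_{t-1}^+Y_t]_\tau^\top .
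$$

Given $\mathcal F_{t-1}$ and $a_t=0$, the matrix $N_t$ has the law in Lemma 1. It is independent of $Y_{t-1}^+Y_t=\Phi_t^\top+Y_{t-1}^+E_t$. Choose $\psi$, then $h$, then $\tau$. By (4), for any $\delta'>0$ we obtain a bounded statistic with

$$
\mathbb E\big\|\mathbb E(G_t\mid\mathcal F_{t-1})-\widetilde\Phi_t\big\|\le\delta'. \tag{6}
$$

**Step 3: estimating $P_sb_s$.** This step uses nearly singular designs, in the spirit of the "stayers" of Graham and Powell (2012). Let $a_*=H^\top e_1$. The event $a_s\in\{a_*,-a_*\}$ has probability $2^{-m}$, and the two signs are equally likely.

Let $\pi_h>0$ be the probability that a uniformly random $p$-dimensional subspace of $\mathbb R^m$ passes within distance $h$ of $a_*$. For $s>r\ge1$, define

$$
\widehat b_s=\frac{Y_s^\top(I-O_sO_s^\top)a_s}{|a_*|^2},
$$

$$
V_s=\frac{2^{m(r+1)}}{\pi_h}\,
1\{a_{s-r}=\dots=a_{s-1}=0,\ a_s=\pm a_*,\ |O_s^\top a_*|\le h\}\ \widehat P_s\widehat b_s .
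$$

Condition on $\mathcal F_{s-1}$ and $a_s$, on the displayed event. Then $\widehat b_s$ and $N_s$ are independent, and $\widehat b_s$ has mean

$$
\{1+O(h^2)\}b_s+\Phi_sY_{s-1}^\top a_s/|a_*|^2. \tag{7}
$$

The law of $N_s$ is that of Lemma 1, shifted by a Mahalanobis length of at most $h|Q_s^{-1/2}b_s|\le hK$. So the conditional mean of $\widehat P_s$ is $P_s+O(\delta+h\|\psi\|_\infty)$. The second term in (7) is odd in $a_s$. After averaging over the sign of $a_s$, the conditional mean of $\widehat P_s\widehat b_s$ is therefore

$$
P_sb_s+O\big\{(\delta+h\|\psi\|_\infty+h)(1+\|Y_{s-1}\|)\big\}.
$$

Suppose first that $Y_{s-1}$ has conditional mean zero given the past treatments. Its law is then invariant under left rotations, so its column space is uniform and independent of $\|Y_{s-1}\|$. The event $|O_s^\top a_*|\le h$ has probability exactly $\pi_h$. The bias of $V_s$ is then $O(\delta+h\|\psi\|_\infty+h)$.

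In general, when $a_{s-r}=\dots=a_{s-1}=0$, that conditional mean is $O(\rho^r)$. The chi-square divergence from the centered law is $O(\rho^{2r})$. By Cauchy–Schwarz, the extra bias is at most $C(\psi,h)\rho^r$.

Choosing $\psi$, then $h$, then $r$ makes the bias arbitrarily small. Finally, $V_s$ has a bounded second moment, so we can clip it with an arbitrarily small change in its mean.

**Step 4: multiplying and averaging.** Suppose that $V$ is $\mathcal F_{t-1}$-measurable, $|V|\le B$ and $|\mathbb EV-v|\le\delta$. By (6),

$$
|\mathbb E(G_tV)-\widetilde\Phi_tv|\le K\delta+B\delta'.
$$

We may choose $\delta'$ after $B$. By induction from Step 3, for each fixed $k\ge0$ there is a bounded statistic $V_{s,k}$ whose mean is arbitrarily close to

$$
\widetilde\Phi_{s+k}\cdots\widetilde\Phi_{s+1}P_sb_s .
$$

It depends only on $(a_t,Y_t)$ for $s-r\le t\le s+k$. The same construction with $\psi=0$ estimates $\Phi_{s+k}\cdots\Phi_{s+1}b_s$.

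To bound the covariances, let $u<v=s-r$ and $\Pi=\Phi_v\cdots\Phi_{u+1}$. Write $Y_v=Y_u\Pi^\top+Y'$, where $(Y',a_v)$ is independent of $\mathcal F_u$. Given the treatments, $Y'$ is Gaussian with row covariance $\Sigma_v-\Pi\Sigma_u\Pi^\top$. This is at least $(2K)^{-1}I$ once $v-u$ exceeds a constant.

The shift $Y_u\Pi^\top$ then changes the law by at most $C\rho^{v-u}\|Y_u\|$ in total variation. Later data are generated from $Y_v$ and independent inputs. Since $\mathbb E\|Y_u\|$ is bounded, it follows that

$$
\|\operatorname{Cov}(V_{s,k},V_{s',k})\|\le C\rho^{|s-s'|}.
$$

Thus $T^{-1}\sum_{r<s\le T-k}V_{s,k}$ has variance $O(1/T)$.

Now expand (2) by lag. Lags above $k_0$ contribute $O(\rho^{k_0})$ to $\bar\eta_T$, and the omitted end terms contribute $O(1/T)$. Summing the estimates over $k\le k_0$ shows that $\limsup_T\mathcal R(n,T)$ is smaller than any positive number. ∎

### A.3 Proof of the lower bound in Theorem 1

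It suffices to take $n=d+j+1=p+j$. Divide time into blocks of two stages, with $\Phi=0$ and $b=0$ at the first stage. The blocks are then independent, and no effect passes between them.

Within a block, let

$$
Z=(X_1^\top,\ M_{21},\dots,M_{2,j-1},\ M_{2j}-A_2)^\top\in\mathbb R^n
$$

be Gaussian and independent of the treatments. Successive regression of its coordinates shows that Model O realizes every nonsingular Gaussian law for $Z$. Let the remaining mediators at stage 2 be independent standard normals, and set

$$
R_2=\beta_0+\sum_{k=1}^n\beta_kZ_k+\epsilon,\qquad \epsilon\sim\mathcal N(0,1).
$$

Then $b_2=e_j$ and $\ell_{2p}=\beta_n$, so $\Delta_1=0$ and $\Delta_2=\beta_n$. Assumptions 1 and 2 hold when $\beta$ is small and the law of $Z$ is near $\mathcal N(0,I)$.

Let $U$ be the $n\times(n+1)$ matrix whose rows are the subjects' values of $(1,Z^\top)$. Let $g=(g_0,\dots,g_n)^\top$ be the last column of the adjugate of $U^\top U$. That matrix is singular, so $U^\top Ug=0$ and hence

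$$
Ug=0. \tag{8}
$$

Also, $g_n$ is the squared determinant of the first $n$ columns of $U$. It is positive almost surely.

The joint density of the $n$ copies of $Z$ has the form $f_\xi=\exp\{\xi^\top S-\Lambda(\xi)\}$. Here $S$ lists the distinct nonconstant entries of $U^\top U$, and $\xi$ ranges over an open set. Each $g_k=g_k(S)$ is a polynomial.

Let $\chi_0$ be a smooth probability density with small compact support around the standard normal parameter. Define

$$
w_k(\xi)=e^{\Lambda(\xi)}\,g_k(-\partial_\xi)\{e^{-\Lambda(\xi)}\chi_0(\xi)\}.
$$

This resembles the differential-operator method of Wijsman (1958), with parameter and statistic interchanged. Integration by parts gives

$$
\int f_\xi w_k(\xi)\,d\xi=g_k(S)\,\bar f,\qquad \bar f=\int f_\xi\chi_0(\xi)\,d\xi. \tag{9}
$$

Integrating (9) over the data shows that $\int w_n\,d\xi=\mathbb E_{\bar f}\,g_n>0$.

Let $\chi(\beta)$ be a smooth, even probability density with small compact support, and put

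$$
\nu(\xi,\beta)=-\sum_{k=0}^n w_k(\xi)\,\partial_{\beta_k}\chi(\beta).
$$

Let $y\in\mathbb R^n$ collect the outcomes at stage 2, and let $\varphi$ be the standard normal density on $\mathbb R^n$. Integration by parts in $\beta$, followed by (9) and (8), gives

$$
\iint f_\xi\,\varphi(y-U\beta)\,\nu\,d\xi\,d\beta
=\bar f\int\chi(\beta)\varphi(y-U\beta)\,(y-U\beta)^\top Ug\,d\beta=0 .
$$

On the other hand, $\iint\beta_n\nu=\int w_n>0$.

Since $\nu$ is odd in $\beta$, its positive and negative parts are reflections of each other. Normalize them to obtain two priors for a block. They give the same law for $(U,y)$, and hence for all data in the block. Their means of $\beta_n$ are $2\gamma$ and $-2\gamma$ for some $\gamma>0$.

Draw the block parameters independently from either prior. The two data streams have the same law, and the strong law of large numbers gives $\bar\eta_T\to\pm\gamma$. By (5), $\liminf_T\mathcal R(n,T)\ge\gamma$. ∎

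### A.4 Proof of the lower bound in Theorem 2

It suffices to treat Model OE with $n=d+1$, so that $m=p-1$. Use independent blocks of three stages:

$$
X_1=e_pA_1+\epsilon_1,\qquad X_2=B^\top X_1+\varepsilon\epsilon_2,\qquad X_3=e_p\beta^\top X_2+\epsilon_3,
$$

where the $\epsilon_t$ are standard normal vectors and $0<\varepsilon\le1$. Assumptions 1 and 3 hold for $B$ near $I$ and $\beta$ near zero. By (2), the total of $\Delta_t$ over a block is $B_{pj}\beta_j$.

*The noiseless centered experiment.* Put $\omega=B\beta$. At $\varepsilon=0$, the centered data depend on the parameters only through $Y_1(B,\omega)$.

Let $\mathcal D$ be the determinant of the $p\times p$ operator matrix whose $(i,k)$ entry is $\partial/\partial B_{ik}$ for $k\ne j$, and $\partial/\partial\omega_i$ for $k=j$. Let $\chi$ be a smooth probability density for $(B,\omega)$, compactly supported near $(I,0)$ in the region $B_{pj}>0$. Set $\nu=(-1)^p\mathcal D\chi$, which has total mass zero.

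For any $J\in\mathbb R^{m\times(p+1)}$, the operator $\mathcal D$ multiplies $\exp[\mathrm i\operatorname{tr}\{J^\top Y_1(B,\omega)\}]$ by a $p\times p$ minor of $\mathrm iY_1^\top J$, up to sign. This minor vanishes, because $Y_1$ has only $p-1$ rows. Hence the image of $\nu$ under $(B,\omega)\mapsto Y_1(B,\omega)$ has zero Fourier transform. The normalized positive and negative parts $\pi_\pm$ of $\nu$ therefore give the same centered data law.

Cayley's identity (see Caracciolo, Sokal and Sportiello, 2013) states that

$$
\det(\partial_B)(\det B)^s=s(s+1)\cdots(s+p-1)(\det B)^{s-1}.
$$

Differentiating at $s=0$ gives $\det(\partial_B)\log\det B=(p-1)!/\det B$.

Now $\beta_j=\sum_i\omega_i\,\partial\log\det B/\partial B_{ij}$, and $\mathcal D$ does not differentiate in $B_{pj}$. Expanding $\mathcal D$ along its $j$th column yields

$$
\int B_{pj}\beta_j\,\nu=\int\chi\,\mathcal D(B_{pj}\beta_j)=(p-1)!\int\chi\,\frac{B_{pj}}{\det B}>0 .
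$$

So the mean block effects under $\pi_\pm$ differ by a fixed positive amount.

*Restoring the noise.* Almost surely $Y_1$ has full row rank. Hence $Y_2=Y_1(B+\varepsilon Y_1^+E)$, with $E$ a standard Gaussian matrix. Given $(Y_1,E)$, the noisy experiment is thus the noiseless one with the prior density of $(B,\beta)$ translated by $(\varepsilon Y_1^+E,0)$. Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the two centered mixture laws tends to zero as $\varepsilon\to0$.

*Restoring the sample means.* Add independent $\mathcal N(0,vI)$ shifts, common to all subjects, to $X_2$ and $X_3$. This is a prior on the unrestricted intercepts, and it changes neither the centered data nor the effect. As $v\to\infty$, the two sample means become indistinguishable in total variation from independent $\mathcal N(0,vI)$ vectors. The mean of $X_1$ then carries no information about $(B,\beta)$.

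For each $T$, choose $\varepsilon$ and $v$ so that the distance per block is at most $1/T$. Draw the blocks independently, and fill any remaining stages with white noise. The total distance is at most $1/3$, and the prior standard deviations of $\bar\eta_T$ are $O(T^{-1/2})$. By (5), $\liminf_T\mathcal R(n,T)>0$. ∎

### A.5 Proof of Theorem 3

**Part (i).** Here $C$ depends only on $(d,K)$, while $C'$ may also depend on $(n,\rho)$. We take $n\ge C$. For $t\ge2$, put

$$
\widehat\Phi_t=(Y_{t-1}^+Y_t)^\top,\qquad \widehat b_t=4Y_t^\top a_t/m .
$$

Both are unbiased given $\mathcal F_{t-1}$, because $\mathbb Ea_t=0$ and $\mathbb Ea_ta_t^\top=I/4$.

Project $Y_t$ onto $m-p-1$ orthonormal directions orthogonal to $a_t$ and to the columns of $Y_{t-1}$. Regress the resulting matrix on its first $j$ columns, and let $\widehat\ell_t$ be the coefficient vector of the $j$th column. Given $(\mathcal F_{t-1},a_t)$, it is unbiased for $\ell_t$ and independent of $(\widehat b_t,\widehat\Phi_t)$. Its errors are scaled Student variables, with eighth moments at most $Cn^{-4}$.

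Put $\widehat P_t=I-\widehat\ell_te_j^\top$ and $D_t=\widehat P_t\widehat\Phi_t-\widetilde\Phi_t$. Define

$$
z_1=0,\qquad z_t=\widehat P_t(\widehat b_t+\widehat\Phi_tz_{t-1}).
$$

Then $z_t=P_tb_t+\widetilde\Phi_tz_{t-1}+u_t$, where

$$
u_t=\widehat P_t\widehat b_t-P_tb_t+D_tz_{t-1}
$$

is a martingale difference.

Let $\xi_t=1+\sqrt n\,\|Y_t^+\|$. The quantity $\|Y_t^+\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others. Given $\mathcal F_{t-1}$, each squared distance is stochastically at least $K^{-1}\chi^2_{m-p+1}$. Hence $\mathbb E(\xi_t^4\mid\mathcal F_{t-1})\le C$.

By (3), $\|\widehat\Phi_t-\Phi_t\|$ is at most $\|Y_{t-1}^+\|$ times the norm of a $p$-dimensional projection of $a_tb_t^\top+E_t$. That norm has conditional eighth moment at most $C$. Therefore

$$
\mathbb E(\|D_t\|^4\mid\mathcal F_{t-1})\le Cn^{-2}\xi_{t-1}^4 .
$$

Also, $\mathbb E|\widehat P_t\widehat b_t|^4\le C'$.

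Let $s_u$, $s_z$ and $s_\xi$ be the maxima over $t\le T$ of $\mathbb E|u_t|^2$, $\mathbb E|z_t|^2$ and $\mathbb E(\xi_t^2|z_t|^2)$. They are finite by induction. Conditional Cauchy–Schwarz gives the first two bounds below. Martingale orthogonality and Assumption 1 give the third:

$$
s_u\le C'+\frac Cn s_\xi,\qquad s_\xi\le C'+Cs_z+\frac Cn s_\xi,\qquad s_z\le C'+\frac C{1-\rho}s_u .
$$

If $n(1-\rho)$ exceeds a constant depending on $(d,K)$, all three quantities are bounded uniformly in $T$.

Now $\sum_t(z_t-\mathbb Ez_t)$ is a sum of the $u_t$ with bounded deterministic matrix coefficients. Its variance is therefore $O(T)$. The omission of $b_1$ contributes a total bias of $O(1)$. The same argument with $\widehat P_t=P_t=I$ estimates $\sum_tx_t$. Subtracting and dividing by $T$ proves (i).

**Part (ii).** Let all other mediators be independent standard normals, and set

$$
M_{tj}=\zeta_tR_{t-1}+\epsilon_{tj},\qquad R_t=\theta_tA_t-\epsilon_{tj}+\epsilon_{tp},
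$$

with standard normal errors. Then

$$
\Phi_t=\zeta_te_je_p^\top,\qquad \ell_t=e_j-e_p,\qquad \widetilde\Phi_t=\zeta_te_pe_p^\top .
$$

Since $K\ge3$, Assumptions 1 and 2 hold when $|\zeta_t|\le\rho$ and $|\theta_t|\le1$.

Put $\delta=(100n)^{-1/2}$, so that $1-\rho\le\delta^2/4$. Let $k=\lfloor\frac12\log_2T\rfloor$, and use blocks with stages $0,\dots,k$. At stage 0, take $(\theta,\zeta)=(1,0)$. At stage $i\ge1$, take $\theta=0$ and $\zeta_i\in\{\rho,\rho-\delta\}$. After the last complete block, set $\theta=\zeta=0$. The total effect in a block is $-\sum_{i=1}^k\zeta_1\cdots\zeta_i$.

We convert a signed measure into two priors, as in Polyanskiy and Wu (2019). Write $\langle x\rangle$ for the point mass at $x$, and define

$$
\nu=\big\{(1+\delta)\langle\rho\rangle-\delta\langle\rho-\delta\rangle\big\}^{\otimes k}-\langle\rho\rangle^{\otimes k}.
$$

It has total mass zero and total variation norm $\|\nu\|\le2^{k+1}\le2\sqrt T$. The integral of the block effect against $\nu$ has absolute value

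$$
\sum_{i=1}^k\{(\rho+\delta^2)^i-\rho^i\}\ \ge\ (1+3\delta^2/4)^k-1. \tag{10}
$$

The outcome vectors $\mathbf R_i\in\mathbb R^n$ are independent over time, and their law does not depend on $\zeta$. Given all treatments and outcomes, the values of $M_{ij}$ are independent normals with variance $1/2$. The parameter enters their means only through $\zeta_i\mathbf R_{i-1}$. The conditional chi-square divergence between the two choices of $\zeta_i$ is therefore $\exp(2\delta^2|\mathbf R_{i-1}|^2)-1$. Its mean is at most

$$
e^{0.04}(1-0.16/n)^{-n/2}-1<1 .
$$

Let $\mathbb P_0$ be the block law with all $\zeta_i=\rho$, and let $\mathbb P_\nu$ be the signed mixture. Independence gives

$$
\mathbb E_0(d\mathbb P_\nu/d\mathbb P_0)^2\le(1+\delta^2)^k .
$$

Set $\lambda=\frac14T^{-1/2}(1+\delta^2)^{-k/2}$, and define

$$
\pi_\pm=(1-\lambda\|\nu\|/2)\langle\rho\rangle^{\otimes k}+\lambda\nu_\pm .
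$$

These are probability measures, and both mixture laws dominate $\mathbb P_0/2$. Their chi-square divergence is at most $2\lambda^2(1+\delta^2)^k=1/(8T)$. Over all blocks, the total variation distance is thus below $1/4$.

By (10), for large $T$ the prior means of $\bar\eta_T$ differ by at least

$$
\frac{T^{-1/2}}{8(k+1)}\cdot\frac{(1+3\delta^2/4)^k-1}{(1+\delta^2/2)^k}\ \ge\ T^{-1/2+2\alpha}
$$

for some $\alpha=\alpha(n)>0$. Each block effect is at most $k$ in absolute value, so the prior standard deviations are at most $\sqrt{k/T}$. Inequality (5) proves (ii). ∎
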